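\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\II}{\mathbb{I}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}
\title{Covariance Inflation Makes EM Globally Convergent for the Time-Varying Kalman Filter from Logarithmically Many Trajectories}
\author{Claude}
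\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns likelihood tuning of a finite-horizon Kalman filter whose noise covariances are unknown and may change arbitrarily at every step. With $L$ output trajectories of length $T$, the likelihood is nonconcave, and it can be unbounded unless $L$ grows linearly in $T$. We show that a small inflation of the expectation-maximization (EM) update removes both obstacles, with a number of trajectories that is only logarithmic in $T$. Firstly, for every system with $N$ states and $m$ outputs, \emph{every} stationary point of the resulting penalized likelihood whitens the innovations with error $O(m(N+m)\ln L/L)$ per step. This holds on all time intervals of length at least $L/m$ simultaneously. The constant is absolute, no stability, observability or conditioning is assumed, and the rate is minimax optimal up to $\ln L$. Secondly, inflated EM reaches this accuracy from every initial point, and in polynomially many iterations from an explicit one. Thirdly, we bound the excess cost of the learned gains, and show that the Kalman gains are determined by the outputs exactly when the system is observable and its state matrix is invertible.
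\end{abstract}

\section{Introduction}

A Kalman filter (KF) is designed from noise covariances that usually have to be estimated from outputs. The classical approaches are Bayesian estimation, maximum likelihood, innovation correlation and covariance matching \cite{Mehra72}. A standard implementation of maximum likelihood is the EM algorithm \cite{DLR,SS,Koopman}, and the standard test of the resulting filter is whether its innovations are white \cite{Mehra70}. The general theory of EM only promises a stationary point \cite{Wu}. It does not say that this point is a good filter.

Li and Ni \cite{LiNi} study a demanding version of the problem. The system matrices are known, each time step has its own unknown covariances, and $L$ independent output trajectories are given. They optimize the gains by stochastic gradient descent and obtain accuracy $\epsilon$ from $O(\epsilon^{-2}\ln(1/\delta))$ trajectories. They assume observability, an invertible state matrix and positive definite covariances, and their constants grow exponentially with the horizon. Their model raises a question that does not arise for constant covariances. The number of unknowns grows with the horizon, so a long horizon gives many opportunities to fit the data spuriously. Can local search be trusted when there are far fewer trajectories than time steps?

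Existing landscape results do not cover this regime. Policy optimization for the steady-state filter is analyzed in \cite{Talebi,Zhang,Umenberger}, with constants that depend on the system. For time-invariant models, {\AA}str\"om and S\"oderstr\"om \cite{AS} and recently Simpson and Diehl \cite{SD} exclude spurious local solutions asymptotically. Zwiernik, Uhler and Richards \cite{ZUR} treat general linear covariance models, but they need more samples than coordinates, which here means more trajectories than time steps.

We answer the question for EM with one modification: each covariance update is divided by $1-\gamma$, where $\gamma$ is of order $m\ln L/L$. The contributions are the following.
\begin{itemize}
\item \emph{No spurious stationary points} (Theorem \ref{th:land}). Once $L\gtrsim Nm\ln L+\ln(T/\delta)$, all stationary points of the corresponding penalized likelihood have whiteness error $O(m(N+m)\ln L/L)$ per step, uniformly over long time intervals. The constant depends neither on the system nor on the covariances. The rate is optimal up to $\ln L$ (Theorem \ref{th:lower}). Without inflation the likelihood can be unbounded for every $L<mT$ (Theorem \ref{th:mle}).
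\item \emph{Global convergence} (Theorem \ref{th:em}). Inflated EM stops at a point with this guarantee from every initialization. The stopping rule is computed from the data.
\item \emph{Performance of the filter} (Theorem \ref{th:filter}). For a capped version of the update, the excess cost per step is $O(\ln L/L)$. It is free of the horizon and logarithmic in the dynamic range of the covariances. We also show that the invertibility assumption of \cite{LiNi}, whose necessity is left open there, cannot be removed (Theorem \ref{th:id}).
\end{itemize}

The mechanism is as follows. Stationarity forces the \emph{learned} filter to forget at rate $\gamma$, even when the true filter never forgets. Its memory is then shorter than the windows on which the sample covariance is accurate, and the stationarity conditions can be used one window at a time.

Section 2 formulates the problem. Section 3 analyzes the landscape and Section 4 the EM method. Section 5 discusses invertibility and related work, and Section 6 gives two examples on sharpness.

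\textit{Notation}. $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $|u|_H^2=u^\top Hu$, and $c$ is a positive absolute constant that may change between occurrences. A vector in $\mathbb{R}^{mT}$ has $T$ blocks indexed by time. Intervals $\II,\JJ$ are intervals of integers in $[1,T]$. The matrices $\Pi_{\II}$, $\Pi_{<t}$, $\Pi_{\ge t}$ project onto the indicated times. For a subspace $\cH$, $\Pi_\cH$ is its orthogonal projector and $Y_\cH=\Pi_\cH Y\Pi_\cH$. The \emph{off-diagonal rank} of a symmetric $Y$ is $\max_t\operatorname{rank}(\Pi_{<t}Y\Pi_{\ge t})$. By block inversion, a positive definite matrix and its inverse have the same off-diagonal rank.

\section{Problem formulation}

\subsection{Kalman filter}

As in \cite{LiNi}, consider
\begin{equation}\label{sys}
x_{t+1}=Ax_t+\omega_t,\qquad y_t=Cx_t+v_t,\qquad x_t\in\mathbb{R}^N,\ y_t\in\mathbb{R}^m,
\end{equation}
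where $x_0\sim\mathcal N(0,P_0)$, $\omega_t\sim\mathcal N(0,Q_t)$ and $v_t\sim\mathcal N(0,R_t)$ are independent. A known mean of $x_0$ can be subtracted. The matrices $A,C$ are known and $P_0,Q_t,R_t$ are not. Gains $\mathbf K=(K_0,\dots,K_{M-1})$ define the filter $\hat x_t=A\hat x_{t-1}+K_{t-1}(y_t-CA\hat x_{t-1})$, $\hat x_0=0$. The cost in \cite{LiNi} is $f=\sum_{t=1}^Mf_t$, where
\[
f_t(\mathbf K)=\EE|\cO(x_t-\hat x_t)|^2,\qquad \cO=\big((CA)^\top,\dots,(CA^N)^\top\big)^\top .
\]
It is minimized by the Kalman gains $\mathbf K^*$.

Put $T=M+N$ and $d=mT$. The data are $L$ independent copies $y(l)$ of $y=(y_1,\dots,y_T)\in\mathbb{R}^d$. Let $\Sigma^*=\Cov(y)$ and $S=\frac1L\sum_ly(l)y(l)^\top$.

\begin{assumption}\label{as1}
$C\neq0$ and $\Sigma^*\succ0$.
\end{assumption}

The second condition holds whenever all $R_t\succ0$; the matrices $P_0,Q_t$ may be singular.

Let $J_t\in\mathbb{R}^{d\times m}$ embed time $t$, and let $O_t=\sum_{s\ge t}J_sCA^{s-t}$ give the free responses starting at time $t$, with $O_{T+1}=0$. With $W_1=AP_0A^\top+Q_0$ and $W_t=Q_{t-1}$ for $t\ge2$,
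\begin{equation}\label{cov}
\Sigma^*=\sum_{t=1}^T\big(O_tW_tO_t^\top+J_tR_tJ_t^\top\big).
\end{equation}
Index these terms by \emph{blocks} $j=(w,t)$ and $j=(v,t)$, and write $j\in\II$ if $t\in\II$. Let the $n_j$ columns of $B_j$ be a basis of $\ran O_t$ or $\ran J_t$, respectively. The model is
\[
\Sigma=\Sigma(\Theta)=\sum_jB_j\Theta_jB_j^\top,\qquad \Theta_j\succ0,
\]
and \eqref{cov} reads $\Sigma^*=\Sigma(\Theta^*)$ with $\Theta_j^*\succeq0$. Every $\Theta$ comes from some covariances $W_t,R_t$. We fix such a choice and denote its Kalman gains by $\mathbf K(\Theta)$.

Let $\Gamma,\Gamma_*$ be the lower triangular Cholesky factors of $\Sigma,\Sigma^*$. Then $\varepsilon=\Gamma^{-1}y$ is the normalized innovation sequence of the filter designed for $\Theta$. Set
\[
U=\Gamma^{-1}\Gamma_*,\qquad \Delta=UU^\top-I .
\]
The \emph{whiteness error} on an interval $\II$, evaluated on a fresh trajectory, is
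\[
\cW(\II)=\|\Pi_\II\Delta\|_F^2=\sum_{t\in\II}\sum_{s=1}^T\big\|\EE[\varepsilon_t\varepsilon_s^\top]-\mathbf 1_{t=s}I_m\big\|_F^2 .
\]

\subsection{A normalization}

Let $\nu\le N$ be the observability index of the observable part of $(C,A)$. A deadbeat observer for that part gives a matrix $D$ with $CA_D^\nu=0$, where $A_D=A-DC$. Define a unit lower triangular $\Psi$ by
\[
(\Psi y)_t=y_t-\sum_{s<t}CA_D^{t-s-1}Dy_s .
\]
Then $\Psi O_t=\sum_{s\ge t}J_sCA_D^{s-t}$ is supported on $[t,t+\nu)$, and $\Psi J_t=J_t-\Psi O_{t+1}D$ is supported on $[t,t+\nu]$. In particular $n_j\le\nu m$.

We choose the bases so that $\tilde B_j=\Psi B_j$ has orthonormal columns, and write $\tilde\Sigma=\Psi\Sigma\Psi^\top$, with $\tilde\Sigma^*$ and $\tilde S$ defined likewise. Group the blocks $(w,t)$ by $t$ modulo $\nu$ and the blocks $(v,t)$ by $t$ modulo $\nu+1$. This gives $2\nu+1$ \emph{classes}, and within a class the $\tilde B_j$ have disjoint supports. Hence
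\begin{equation}\label{norm}
\Theta_j\preceq\tilde B_j^\top\tilde\Sigma\tilde B_j,\qquad \max_j\|\Theta_j\|\le\|\tilde\Sigma\|\le3\nu\max_j\|\Theta_j\| .
\end{equation}

Put $\sigma=\|\tilde\Sigma^*\|$ and $\kappa=\sigma/\lambda_{\min}(\tilde\Sigma^*)$. Neither enters Theorem \ref{th:land}. For bounded covariances they do not grow with $T$, even if $A$ is unstable:
\begin{equation}\label{kappa}
\underline rI\preceq W_t,R_t\preceq\overline rI\ \text{ for all }t\quad\Longrightarrow\quad\sigma\le c_{A,C}\,\overline r,\qquad\kappa\le c_{A,C}\,\overline r/\underline r,
\end{equation}
where $c_{A,C}$ depends only on $(A,C)$. The bound on $\sigma$ follows from the supports above. For the smallest eigenvalue, put $p_t=(\Psi O_t)^\top u$. Then
\[
u^\top\tilde\Sigma^*u\ge\underline r\sum_t\big(|p_t|^2+|u_t-D^\top p_{t+1}|^2\big)\ge\underline r\,|u|^2/(1+\|D\|^2).
\]

\subsection{Optimization formulation}

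Fix $\delta\in(0,1)$ and put
\[
\gamma=c_1\frac{m\ln L}{L},\qquad \tau=\min\Big\{\frac Lm,\ T+\ln\frac1\delta\Big\},\qquad \cE=(N+m)\gamma\tau .
\]

\begin{assumption}\label{as2}
$L\ge c_2\big(\nu m\ln L+\ln(T/\delta)\big)$.
\end{assumption}

The proofs use the lengths $\ell=\lfloor10^{-6}L/m\rfloor$ and $h=56\ell$. The absolute constant $c_1$, and then $c_2$, are taken large. In particular $L$ is large and
\begin{equation}\label{const}
\ell\ge4\nu,\qquad \ell\gamma\ge648\ln L,\qquad 36/L\le\gamma\le1/(6\nu).
\end{equation}
Assumptions \ref{as1} and \ref{as2} are in force through Section 4.

Up to scaling and a constant, the negative log-likelihood and its gradient are
\[
\cL(\Theta)=\ln\det\Sigma+\tr(\Sigma^{-1}S),\qquad \nabla_j=B_j^\top(\Sigma^{-1}-\Sigma^{-1}S\Sigma^{-1})B_j .
\]

\noindent\textbf{Problem 1.} Minimize
\[
F(\Theta)=\cL(\Theta)-\sum_j\gamma_j\ln\det\Theta_j\qquad\text{over}\qquad\cD=\{\Theta:\ 0\prec\Theta_j\preceq\beta_jI\}.
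\]
We treat two versions together.
\begin{itemize}
\item \emph{Plain}: $\gamma_j=\gamma$ and $\beta_j=\infty$. This version does not depend on the choice of bases.
\item \emph{Capped}: let $\beta=2\max_j\|\tilde B_j^\top\tilde S\tilde B_j\|$. The blocks $(w,t)$ with $t\equiv1\pmod\nu$ are called \emph{checkpoints} and have $(\gamma_j,\beta_j)=(\nu\gamma,\nu\beta)$. All other blocks have $(\gamma_j,\beta_j)=(\gamma,\beta)$. The checkpoints form one class, so $\|\tilde\Sigma\|\le3\nu\beta$ on $\cD$.
\end{itemize}

Write $y=\sum_jB_j\xi_j$ with $\xi_j\sim\mathcal N(0,\Theta_j)$. The usual EM update is the sample average of $\EE_\Theta[\xi_j\xi_j^\top\mid y(l)]$, which equals $E_j=\Theta_j-\Theta_j\nabla_j\Theta_j$. The inflated update is
\begin{equation}\label{update}
\Theta_j^+=\min\Big\{\frac{E_j}{1-\gamma_j},\ \beta_j\Big\},
\end{equation}
where the minimum acts on eigenvalues. Let
\[
\Lambda_j=\frac{E_j}{1-\gamma_j}-\Theta_j^+\succeq0,\qquad \zeta_j=\frac{\|\Lambda_j\|}{\beta_j},\qquad \eta_j=\|\Theta_j^{-1/2}\Theta_j^+\Theta_j^{-1/2}-I\| .
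\]
In the plain version $\Lambda_j=0$ and $\zeta_j=0$. Call $\Theta\in\cD$ \emph{nearly stationary} if
\begin{equation}\label{stop}
\eta_j(1+2\zeta_j)\le\gamma_j/2\qquad\text{for all }j .
\end{equation}
Every stationary point of Problem 1 is nearly stationary. Indeed, stationarity means $\nabla_j=\gamma_j\Theta_j^{-1}-Y_j$, where $Y_j\succeq0$ is supported on the $\beta_j$-eigenspace of $\Theta_j$. Then $E_j=(1-\gamma_j)\Theta_j+\Theta_jY_j\Theta_j$, so $\Theta^+=\Theta$.

\section{Optimization landscape}

\subsection{Concentration on short windows}

Let $Z\in\mathbb{R}^{d\times L}$ have columns $\Gamma_*^{-1}y(l)/\sqrt L$, and let $\hat S=ZZ^\top$. The entries of $\sqrt LZ$ are independent standard Gaussians. The next lemma is the only probabilistic step in our upper bounds.

\begin{lemma}\label{le:conc}
With probability at least $1-\delta$, the following hold for all intervals $\JJ$ with $|\JJ|\le170\ell$ and all blocks $j$.
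\begin{enumerate}
\item[(a)] $\vartheta(\JJ):=\|\Pi_\JJ(\hat S-I)\Pi_\JJ\|\le1/6$.
\item[(b)] $|\tr Y(\hat S-I)|\le c\sqrt{\cE}\,\|Y\|_F$ for every symmetric $Y=\Pi_\JJ Y\Pi_\JJ$ of off-diagonal rank at most $4N$.
\item[(c)] $\Theta_j^*\preceq\beta I$ and $\sigma/(3\nu)\le\beta\le3\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\le L$, the singular values of a $k\times L$ standard Gaussian matrix lie within $\sqrt k+\sqrt{2u}$ of $\sqrt L$ with probability at least $1-2e^{-u}$ \cite[Theorem II.13]{DS}. Hence the spectral error $\vartheta$ of a $k$-dimensional whitened sample covariance satisfies
\begin{equation}\label{ds}
\mathbb P\big\{\bar\vartheta^2>18(k+2u)/L\big\}\le2e^{-u},\qquad\bar\vartheta=\min\{\vartheta,1\}.
\end{equation}
Apply this to the at most $T^2$ intervals and to the $2T$ vectors $\tilde B_j^\top\Psi y$. By Assumption \ref{as2}, all these errors are at most $1/6$ with probability at least $1-\delta/2$. This gives (a) and, by \eqref{norm}, also (c).

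For (b), bisect $\JJ$ recursively down to single times. The resulting tree has $n_0\le c\ln L$ levels. Let $V_\JJ$ be the sum of $\bar\vartheta^2$ over its nodes. Integrating \eqref{ds} gives $\EE\exp(L\bar\vartheta^2/72)\le3e^{k/4}\le e^{2k}$. Nodes on one level are disjoint, so their errors are independent. Jensen's inequality over the levels gives
\[
\EE\exp\big(LV_\JJ/(72n_0)\big)\le e^{2m|\JJ|}.
\]
By Markov's inequality, with probability at least $1-\delta/2$ every $\JJ$ satisfies
\[
V_\JJ\le\frac{72n_0}{L}\Big(2m|\JJ|+\ln\frac{2T^2}\delta\Big)\le c\gamma\tau .
\]
Now partition $Y$ into its $m\times m$ diagonal blocks and the blocks joining the two children of a node. A block $Y'$ has rank at most $4N+m$, so it contributes at most $\sqrt{4N+m}\,\|Y'\|_F\,\vartheta$ to the trace, where $\vartheta$ is the error at its node. Each node accounts for at most two blocks. By (a) and Cauchy--Schwarz, the total is at most $\sqrt{2(4N+m)V_\JJ}\,\|Y\|_F$.
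\end{proof}

From now until the end of Section 4 we work on this event.

\subsection{Inflation forces the filter to forget}

Let $H_j=B_j^\top\Sigma^{-1}B_j$. Since $S\succeq0$ and $\Sigma\succeq B_j\Theta_jB_j^\top$,
\begin{equation}\label{H}
\nabla_j\preceq H_j\preceq\Theta_j^{-1}.
\end{equation}
Let $a_t\in(0,1]$ be the largest number with $H_{w,t}\succeq a_t\Theta_{w,t}^{-1}$. Call $\Theta$ \emph{forgetful} if the $a_t$ sum to at least $\nu\gamma/36$ over every $\nu$ consecutive times. Define
\[
\cR_t=\ran(\Gamma^{-1}O_t).
\]
This space is supported on times $\ge t$ and has dimension at most $\min\{N,\nu m\}$.

\begin{lemma}\label{le:tail}
Let $\Theta\in\cD$ and $\rho=L^{-4}$.
\begin{enumerate}
\item[(a)] The ranges of $\Pi_{\ge t}U\Pi_{<t}$, and of $\Pi_{\ge t}\Gamma^{-1}B_j$ for $j\in[1,t)$, lie in $\cR_t$.
\item[(b)] If $\Theta$ is forgetful, then $|\Pi_{\ge s+k\ell}\,r|\le\rho^k|r|$ for all $r\in\cR_s$ and $k\ge1$.
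\item[(c)] If $\Theta$ is forgetful, then $\|U\|^2\le9\big(1+\max_{|\II|\le\ell}\cW(\II)^{1/2}\big)$ and $\tr(\Sigma^{-1}S)\ge\frac14\tr(\Sigma^{-1}\Sigma^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the indices $1,2$ refer to times $<t$ and $\ge t$. For any vector $y$,
\begin{equation}\label{innov}
(\Gamma^{-1}y)_2=\Gamma_{22}^{-1}\big(y_2-\Sigma_{21}\Sigma_{11}^{-1}y_1\big).
\end{equation}
Since $\Pi_{\ge t}O_s=O_tA^{t-s}$ for $s<t$, the columns of $\Sigma_{21}$ and $\Sigma^*_{21}$ are free responses. So \eqref{innov} lies in $\cR_t$ whenever $y_2$ is a free response. This applies to the columns of $B_j$ for $j\in[1,t)$. It also applies to those of $\Gamma_*\Pi_{<t}$, because $(\Gamma_*)_{21}=\Sigma^*_{21}(\Gamma_*)_{11}^{-\top}$.

(b) There are matrices $A_t,C_t$ with $B_{w,t}=J_tC_t+B_{w,t+1}A_t$. Thus $\Sigma$ is the output covariance of the system $(A_t,C_t)$ in which noise of covariance $\Theta_{w,t}$ enters the state at time $t$. Let $P_t\succeq\Theta_{w,t}$ be the error covariance of its Kalman predictor, and let $\Phi_t$ be the closed-loop matrix. The Riccati recursion gives
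\[
P_t\succeq\Phi_{t-1}P_{t-1}\Phi_{t-1}^\top+\Theta_{w,t}.
\]
The conditional covariance of $y_2$ given $y_1$ dominates $B_{w,t}P_tB_{w,t}^\top$, and its inverse is $(\Sigma^{-1})_{22}$. Hence $H_{w,t}\preceq P_t^{-1}$, and
\begin{equation}\label{chain}
a_tP_t^{-1}\preceq a_t\Theta_{w,t}^{-1}\preceq H_{w,t}\preceq P_t^{-1}.
\end{equation}
So $\Theta_{w,t}\succeq a_tP_t$, and the recursion yields $\Phi_{t-1}^\top P_t^{-1}\Phi_{t-1}\preceq(1-a_t)P_{t-1}^{-1}$.

Write $r=\Gamma^{-1}B_{w,s}e_s$ and feed the free response $B_{w,s}e_s$ into the predictor. Its error obeys $e_{t+1}=\Phi_te_t$, and \eqref{innov} gives $|\Pi_{\ge t}r|^2=e_t^\top H_{w,t}e_t$. We may assume $t=s+k\ell\le T$. Choose $s'\in[s,s+\nu)$ with $a_{s'}\ge\gamma/36$. The interval $(s',t]$ contains at least $k\ell/(2\nu)$ disjoint groups of $\nu$ consecutive times. By \eqref{chain} and \eqref{const},
\[
|\Pi_{\ge t}r|^2\le e^{-k\ell\gamma/72}\,e_{s'}^\top P_{s'}^{-1}e_{s'}\le\frac{36}\gamma e^{-k\ell\gamma/72}|r|^2\le L^{-8k}|r|^2 .
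\]

(c) Cut time into windows of length $\ell$, and let $U^{(k)}$ be the $k$-th block subdiagonal of $U$. By (a) and (b), for $k\ge2$,
\[
\|U^{(k)}\|\le\rho^{k-1}\|U\|,\qquad \|U^{(k)}\|_F\le\rho^{k-1}\|U\|_F .
\]
For a window $\II$ we have $\|\Pi_\II U\|^2\le1+\cW(\II)^{1/2}$. This bounds $U^{(0)}$ and $U^{(1)}$ and proves the first claim.

Applying Lemma \ref{le:conc}(a) to each block row gives
\[
\|(U^{(0)}+U^{(1)})Z\|_F\ge0.9\|U^{(0)}+U^{(1)}\|_F,\qquad\|U^{(k)}Z\|_F\le1.1\|U^{(k)}\|_F .
\]
Hence $\|UZ\|_F\ge\frac12\|U\|_F$, which is the second claim.
\end{proof}

\begin{lemma}\label{le:stat}
Let $\Theta\in\cD$.
\begin{enumerate}
\item[(a)] Suppose that for each $j$ there is an orthogonal splitting $\mathbb{R}^{n_j}=\mathcal U_1\oplus\mathcal U_2$, with $\mathcal U_2=0$ in the plain version, such that
\[
|u|_{H_j}^2\ge\frac{\gamma_j}2|u|^2_{\Theta_j^{-1}}\ \text{ on }\mathcal U_1,\qquad |u|^2_{\Theta_j^{-1}}\le\frac{4|u|^2}{3\beta_j}\ \text{ on }\mathcal U_2 .
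\]
Then $\Theta$ is forgetful.
\item[(b)] If $\Theta$ is nearly stationary, then it is forgetful and $\tr\nabla_j(\Theta_j-\Theta_j^*)\le2\gamma_jn_j$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the plain version $a_t\ge\gamma/2$ for all $t$. In the capped version, let $j$ be a checkpoint. From $\|\tilde\Sigma\|\le3\beta_j$ we get $H_j\succeq I/(3\beta_j)$. For $u=u_1+u_2$ this gives $|u_2|_{\Theta_j^{-1}}\le2|u|_{H_j}$, and then $|u_1|_{H_j}\le3|u|_{H_j}$ by \eqref{H}. Therefore
\[
|u|_{\Theta_j^{-1}}\le\big(3\sqrt{2/\gamma_j}+2\big)|u|_{H_j}\le6\gamma_j^{-1/2}|u|_{H_j}.
\]
So $a_t\ge\nu\gamma/36$ at every checkpoint.

(b) We drop the index $j$ in this part. Let $\Omega=\Theta^{-1/2}\Theta^+\Theta^{-1/2}-I$, so that $\|\Omega\|=\eta$. By \eqref{update},
\begin{equation}\label{grad}
\nabla=\Theta^{-1/2}\big(\gamma I-(1-\gamma)\Omega\big)\Theta^{-1/2}-(1-\gamma)\Theta^{-1}\Lambda\Theta^{-1}.
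\end{equation}
In the plain version this gives $\frac\gamma2\Theta^{-1}\preceq\nabla\preceq2\gamma\Theta^{-1}$, and both claims follow.

In the capped version $\Theta^+\Lambda^{1/2}=\beta\Lambda^{1/2}$. Hence
\[
\beta\Theta^{-1}\Lambda^{1/2}=\Lambda^{1/2}+Y,\qquad Y=\Theta^{-1/2}\Omega\Theta^{1/2}\Lambda^{1/2},\qquad YY^\top\preceq\eta^2\beta^2\zeta\Theta^{-1}.
\]
Young's inequality with parameter $\eta$ gives $\Theta^{-1}\Lambda\Theta^{-1}\preceq(1+\eta)\beta^{-2}\Lambda+2\eta\zeta\Theta^{-1}$, which also holds for $\eta=0$. With \eqref{stop},
\begin{equation}\label{gradlow}
\nabla\succeq\tfrac\gamma2\Theta^{-1}-(1-\gamma)(1+\eta)\beta^{-2}\Lambda .
\end{equation}
By \eqref{H}, \eqref{gradlow} and $\Theta^{-1}\preceq(1+\eta)(\Theta^+)^{-1}$, part (a) applies with $\mathcal U_1=\ker\Lambda$.

Since $0\preceq\Theta^*\preceq\beta I$, inequality \eqref{gradlow} gives $-\tr\nabla\Theta^*\le(1-\gamma)(1+\eta)\tr\Lambda/\beta$. Since $\Theta\preceq\beta I$, identity \eqref{grad} gives $\tr\nabla\Theta\le(\gamma+\eta)n-(1-\gamma)\tr\Lambda/\beta$. The sum is at most $(\gamma+\eta+\eta\zeta)n\le2\gamma n$.
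\end{proof}

\subsection{Absence of spurious stationary points}

\begin{theorem}\label{th:land}
Let Assumptions \ref{as1} and \ref{as2} hold. With probability at least $1-\delta$, every nearly stationary point of either version of Problem 1 satisfies
\begin{equation}\label{main}
\cW(\II)\le c\,\frac{m(N+m)\ln L}{L}\,\big(|\II|+\tau\big)\qquad\text{for every interval }\II .
\end{equation}
The constant $c$ is absolute.
\end{theorem}

\begin{proof}
Let $\cW_{\max}$ be the maximum of $\cW$ over intervals of length at most $h$. Since $\tau\le ch$, it suffices to prove $\cW_{\max}\le c\cE$. The point $\Theta$ is forgetful by Lemma \ref{le:stat}. Put $\chi=\max\{1,\|U\|^2\}$ and $\hat\Delta=U\hat SU^\top-I$.

\emph{Step 1: localization.} Fix $\II=[s,t)$ with $|\II|\le3h$, and define
\[
\cH=\ran\Pi_\II\oplus\cR_t,\qquad\cR=\Pi_\II\cR_s\oplus\cR_t\subset\cH,
\]
omitting $\Pi_\II\cR_s$ if $s=1$. Let $n=\dim\cR\le2N$ and $q=\|\Pi_\cR\Delta\|_F$. Note that $\dim\cH\le L$. Write $\Delta=Y+Y'$, where
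\[
Y=\sum_{j\in\II}\Gamma^{-1}B_j(\Theta_j^*-\Theta_j)B_j^\top\Gamma^{-\top}
\]
and $Y'$ is the same sum over $j\notin\II$. We have $\nabla_j=-B_j^\top\Gamma^{-\top}\hat\Delta\Gamma^{-1}B_j$, and $|\II|,\nu\le\tau$. So Lemma \ref{le:stat}(b) gives
\begin{equation}\label{s1}
\tr(\hat\Delta Y)\le2\sum_{j\in\II}\gamma_jn_j\le c\cE .
\end{equation}

By Lemma \ref{le:tail}(a), the range of $\Gamma^{-1}B_j$ lies in $\cH$ for $j\in\II$, and the range of $\Pi_\cH\Gamma^{-1}B_j$ lies in $\cR$ for $j\notin\II$. Thus $Y=Y_\cH$, $Y'_\cH=Y'_\cR$, and the range of $\Pi_\cH\Delta(I-\Pi_\cH)$ lies in $\cR$. Also, $Y'$ is the difference of two positive semidefinite matrices, bounded by $I+\Delta$ and by $I$. Therefore
\begin{equation}\label{s2}
Y=\Delta_\cH-Y'_\cR,\qquad\|Y'_\cR\|_F\le q+2\sqrt n,\qquad\cW(\II)\le\|\Delta_\cH\|_F^2+q^2 .
\end{equation}

\emph{Step 2: truncation.} Let $\JJ=[s-\ell,t+\ell)\cap[1,T]$, so that $|\JJ|\le170\ell$. Put $V=\Pi_\cH U\Pi_\JJ$. Cut the complement of $\JJ$ into intervals of length at most $\ell$, going outwards in steps of $\ell$. If $\JJ'$ is the $k$-th one on either side, then
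\[
\|\Pi_\cH U\Pi_{\JJ'}\|\le\rho^k\sqrt\chi .
\]
On the left this follows from Lemma \ref{le:tail}(a,b) at time $s-k\ell$. On the right it follows from the triangularity of $U$ and Lemma \ref{le:tail}(b) for $\cR_t$.

By Lemma \ref{le:conc}(a), both $\Pi_\cH U-V$ and $(\Pi_\cH U-V)Z$ have norm at most $3\rho\sqrt\chi$. So the matrices
\[
\Delta_V=VV^\top-\Pi_\cH,\qquad\hat\Delta_V=V\hat SV^\top-\Pi_\cH
\]
differ from $\Delta_\cH$ and $\hat\Delta_\cH$ by at most $c\rho\chi$ in spectral norm. These four matrices and $Y'_\cR$ have rank at most $L$ and norm at most $c\chi$. Substituting $\Delta_V,\hat\Delta_V$ in \eqref{s1} and \eqref{s2} therefore costs at most $c\chi^2/L^3$.

\emph{Step 3: the interior term.} Let $p=\|\Delta_V\|_F$ and $X=V^\top V$. Then
\[
\tr(\hat\Delta_V\Delta_V)=p^2+\tr\big((X^2-X)(\hat S-I)\big).
\]
We have no bound on $\|X\|$ at this stage. We therefore split $X^2-X=X_1+X_2$, where
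\[
X_1=X(X-I)^2(I+X)^{-1},\qquad X_2=2X(X-I)(I+X)^{-1}=2X-4I+4(I+X)^{-1}.
\]
Both are supported on $\JJ\times\JJ$. The nonzero eigenvalues of $X$ are those of $VV^\top$. Hence $X_1\succeq0$, $\tr X_1\le p^2$ and $\|X_2\|_F\le2p$.

By Lemma \ref{le:tail}(a), $U^\top\Pi_\II U$ has off-diagonal rank at most $N$. The matrix $U^\top\Pi_{\cR_t}U$ has rank at most $N$. So $X$ has off-diagonal rank at most $2N$, and $X_2$ at most $4N$. Lemma \ref{le:conc}(a) for $X_1$ and Lemma \ref{le:conc}(b) for $X_2$ give
\begin{equation}\label{s3}
\tr(\hat\Delta_V\Delta_V)\ge\tfrac56p^2-cp\sqrt\cE\ge\tfrac12p^2-c\cE .
\end{equation}

\emph{Step 4: the boundary term.} We have $V\hat SV^\top\preceq\frac76VV^\top\preceq\frac76(I+\Delta)_\cH$. Hence $\|(\hat\Delta_V)_\cR\|_F\le\frac76(q+2\sqrt n)$, and
\[
|\tr(\hat\Delta_VY'_\cR)|\le\tfrac76(q+2\sqrt n)^2\le3q^2+10n .
\]
Combining this with \eqref{s1}--\eqref{s3},
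\begin{equation}\label{s4}
\cW(\II)\le7q^2+20n+c\cE+c\chi^2/L^3 .
\end{equation}

\emph{Step 5: choice of the endpoints.} Let $[s_0,t_0)$ attain $\cW_{\max}$. If fewer than $h$ times precede it, take $s=1$. Otherwise the preceding $h$ times form $56$ windows of length $\ell$, and we choose one, $[s,s+\ell)$, with $\cW\le\cW_{\max}/56$. In the same way, either take $t=T+1$ or choose such a window $[t,t+\ell)$ among the following $h$ times. Then $\II=[s,t)$ contains $[s_0,t_0)$, and $|\II|\le3h$.

By Lemma \ref{le:tail}(b), a unit vector in either summand of $\cR$ has norm at most $2\rho$ outside the corresponding window. Since $\|\Delta\|\le\chi$, we get $q^2\le4\cW_{\max}/56+c\chi^2/L^3$.

If $T\le h$, then $s=1$, $t=T+1$ and $n=0$. If $T>h$, then $\gamma\tau\ge\gamma h\ge1$, so $n\le2\cE$. Finally, Lemma \ref{le:tail}(c) gives $\chi^2\le162(1+\cW_{\max})$. Thus \eqref{s4} becomes
\[
\cW_{\max}\le\tfrac12\cW_{\max}+c\cE+c(1+\cW_{\max})/L^3 .
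\]
Since $L$ is large and $L^{-3}\le\cE$, this gives $\cW_{\max}\le c\cE$.
\end{proof}

In particular, let $\delta\ge e^{-T}$ and $\epsilon\le1$. Then all stationary points have $\cW([1,T])\le\epsilon T$ with
\[
L=O\Big(\frac{m(N+m)}\epsilon\ln\frac{m(N+m)}\epsilon+\ln\frac T\delta\Big)
\]
trajectories. The horizon enters only through the additive logarithm.

\section{Inflated EM method}

\subsection{Global convergence}

\begin{algorithm}[h]
\caption{Inflated EM for the finite-horizon Kalman filter}
\begin{algorithmic}[1]
\State \textbf{Input}: $A$, $C$, the trajectories, and $\Theta^0\in\cD$. Set $\Theta\leftarrow\Theta^0$.
\Loop
\State Compute $\Theta^+$ by \eqref{update}.
\State If \eqref{stop} holds, return $\Theta$ and $\mathbf K(\Theta)$. Otherwise set $\Theta\leftarrow\Theta^+$.
\EndLoop
\end{algorithmic}
\end{algorithm}

One iteration is one pass of the filter and the disturbance smoother \cite{Koopman}, so its cost is linear in $T$. The algorithm commutes with rescaling of the data, and in this subsection we choose units with $\sigma=1$. Since $\cL$ itself may be unbounded below, we first need a lower bound on $F$.

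\begin{lemma}\label{le:low}
For all $\Theta\in\cD$, $\ F(\Theta)\ge\frac12\tr(\Sigma^{-1}S)-d\ln(8\kappa)$.
\end{lemma}

\begin{proof}
Let $g(\Theta)=\ln\det\Sigma-\sum_j\gamma_j\ln\det\Theta_j$. Compress $I+\tilde\Sigma$ to the columns of one class. By interlacing, the sum of $\ln\det(I+\Theta_j)$ over that class is at most $\ln\det(I+\tilde\Sigma)$. The weight $\gamma_j$ is constant on each class, and the class weights add up to at most $3\nu\gamma\le\frac12$. As $\det\Psi=1$,
\begin{equation}\label{g}
g(\Theta)\ge\ln\det\tilde\Sigma-\tfrac12\ln\det(I+\tilde\Sigma).
\end{equation}
By \eqref{g} and \eqref{norm}, $g$ attains its minimum over $\{\Theta'\in\cD:\Theta_j'\succeq\Theta_j\text{ for all }j\}$. Let $\Theta'$ be a minimizer, with covariance $\Sigma'$.

If $u$ is orthogonal to the $\beta_j$-eigenspace of $\Theta_j'$, then $uu^\top$ is a feasible direction. Hence $u^\top H_j'u\ge\gamma_ju^\top(\Theta_j')^{-1}u$, and $\Theta'$ is forgetful by Lemma \ref{le:stat}(a). Using $\Sigma'\succeq\Sigma$, Lemma \ref{le:tail}(c) and \eqref{g},
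\[
F(\Theta)-\tfrac12\tr(\Sigma^{-1}S)\ge g(\Theta')+\tfrac18\tr(\Sigma'^{-1}\Sigma^*)\ge\sum_{i=1}^d\Big(\ln s_i-\tfrac12\ln(1+s_i)+\frac1{8\kappa s_i}\Big),
\]
where the $s_i$ are the eigenvalues of $\tilde\Sigma'$. A summand is at least $-\frac12\ln2$ if $s_i\ge1$, and at least $1-\ln(8\kappa)-\frac12\ln2$ otherwise.
\end{proof}

\begin{theorem}\label{th:em}
On the event of Lemma \ref{le:conc}, let $\Theta^0\in\cD$ be arbitrary and put $\cG=1+F(\Theta^0)+d\ln(8\kappa)$. Algorithm 1 is well defined and returns a point satisfying \eqref{main}. It takes at most $c\,\cG/\gamma^2$ iterations in the plain version and at most $c\,\cG^3/\gamma^2$ in the capped version. For $\Theta_j^0=\beta I$ we have $\cG\le c\,mT\ln(2\nu\kappa)$.
\end{theorem}

\begin{proof}
Let $\phi_j(Y)=(1-\gamma_j)\ln\det Y+\tr(Y^{-1}E_j)$. The EM inequality \cite{DLR}, with the penalty added to both sides, states that
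\[
F(\Theta')-F(\Theta)\le\sum_j\big(\phi_j(\Theta_j')-\phi_j(\Theta_j)\big)\qquad\text{for all }\Theta'\in\cD .
\]
If $E_j$ were singular, $\phi_j$ would be unbounded below, contradicting Lemma \ref{le:low}. So $\Theta^+\in\cD$.

Take $\Theta'=\Theta^+$ and $\Omega_j=\Theta_j^{-1/2}\Theta_j^+\Theta_j^{-1/2}-I$. Since $\tr\Lambda_j\big(\Theta_j^{-1}-(\Theta_j^+)^{-1}\big)\ge0$,
\begin{equation}\label{desc}
F(\Theta)-F(\Theta^+)\ge\sum_j(1-\gamma_j)\big(\tr\Omega_j-\ln\det(I+\Omega_j)\big)\ge\tfrac18\max_j\min\{\eta_j,1\}^2 .
\end{equation}
By Lemma \ref{le:low}, the total decrease of $F$ is at most $\cG$, and $\tr(\Sigma^{-1}S)\le2\cG$ along the iteration.

The matrix $\Theta_j^{1/2}B_j^\top\Sigma^{-1/2}$ is a contraction. Hence $E_j\preceq(1+\tr\Sigma^{-1}S)\Theta_j$, and $\zeta_j\le4\cG$. If \eqref{stop} fails, some $\eta_j$ therefore exceeds $\gamma/2$ in the plain version and $\gamma/(18\cG)$ in the capped version. With \eqref{desc} this gives the iteration bounds, and Theorem \ref{th:land} applies to the output.

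For $\Theta_j^0=\beta I$, Lemma \ref{le:conc} gives $\Sigma\succeq\Sigma^*$ and $\|\tilde\Sigma\|\le9\nu$. Also $\sum_j\gamma_jn_j\le d/2$. So $F(\Theta^0)\le d\ln(9\nu)+\frac76d+\frac d2\ln(3\nu)$.
\end{proof}

\subsection{Performance of the learned filter}

Let $\hat y_t$ and $\hat y_t^*$ be the one-step predictions of the learned and the optimal filter. Let $\Psi_N$ be the leading $mN\times mN$ block of $\Psi$.

\begin{theorem}\label{th:filter}
On the event of Lemma \ref{le:conc}, let $\Theta$ be nearly stationary. Put $\mu=2+\kappa\|\tilde\Sigma\|/\sigma$ and
\[
\mathcal B(\II)=\frac{m(N+m)\ln L\,\ln\mu}{L}\big(|\II|+\tau\big).
\]
Then for every interval $\II\subset[1,M]$,
\begin{align}
\sum_{t\in\II}\ln\frac{\det\Cov(y_t-\hat y_t)}{\det\Cov(y_t-\hat y_t^*)}&\le c\,\mathcal B(\II),\label{pred}\\
\sum_{t\in\II}\big(f_t(\mathbf K(\Theta))-f_t(\mathbf K^*)\big)&\le c\,N\|\Psi_N^{-1}\|^2\|\tilde\Sigma\|\,\mathcal B(\II).\label{cost}
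\end{align}
In the capped version, $\|\tilde\Sigma\|\le9\nu\sigma$ and $\mu\le11\nu\kappa$.
\end{theorem}

\begin{proof}
Let $k_t\ge0$ be the expected Kullback--Leibler divergence of the true conditional law of $y_t$, given the past, from the learned one. We claim that $\sum_{t\in\II}k_t\le c\mathcal B(\II)$ for every $\II\subset[1,T]$. If $T\le h$, then $\tau\ge T$, and we may enlarge $\II$ to $[1,T]$.

Let $U_\II$ and $X$ be the principal submatrices of $U$ and $UU^\top$ on $\II$. Then
\[
2\sum_{t\in\II}k_t=\big(\tr X-m|\II|-\ln\det X\big)+\big(\ln\det X-\ln\det U_\II U_\II^\top\big).
\]
By triangularity, $\|U_\II^{-1}\|^2\le\|U^{-1}\|^2\le\mu$. So $X\succeq U_\II U_\II^\top\succeq I/\mu$. For $x\ge1/\mu$ we have $x-1-\ln x\le4(x-1)^2\ln\mu$. The first bracket is therefore at most $4\cW(\II)\ln\mu$.

By Lemma \ref{le:tail}(a), $X-U_\II U_\II^\top$ has rank $n\le N$. By interlacing, the second bracket is at most $n\ln\mu+\sqrt{n\cW(\II)}$. Here $n=0$ if $\II=[1,T]$, and $n\le\cE$ if $T>h$. Theorem \ref{th:land} now proves the claim.

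Minimizing $2k_t$ over the learned conditional covariance, with the predictor fixed, gives the $t$-th summand of \eqref{pred}. This proves \eqref{pred}.

For \eqref{cost}, consider $(y_{t+1},\dots,y_{t+N})$ given $y_1,\dots,y_t$. Its learned and true means are $\cO\hat x_t$ and $\cO\hat x_t^*$. Its learned covariance $V_t$ satisfies $\Psi_NV_t\Psi_N^\top\preceq\|\tilde\Sigma\|I$, because the left side is a conditional covariance of part of $\Psi y$. Orthogonality and the chain rule for the divergence give
\[
f_t(\mathbf K(\Theta))-f_t(\mathbf K^*)=\EE|\cO(\hat x_t-\hat x_t^*)|^2\le2\|\Psi_N^{-1}\|^2\|\tilde\Sigma\|(k_{t+1}+\dots+k_{t+N}).
\]
Sum over $t$ and apply the claim to $N$ translates of $\II$. The last assertion follows from $\|\tilde\Sigma\|\le3\nu\beta$ and Lemma \ref{le:conc}(c).
\end{proof}

Combining \eqref{cost} with \eqref{kappa} gives the following bound for the problem of \cite{LiNi}.

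\begin{corollary}\label{cor}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\underline rI\preceq W_t,R_t\preceq\overline rI$ for all $t$. With probability at least $1-\delta$, the output of capped Algorithm 1 satisfies
\[
\frac{f(\mathbf K(\Theta))-f(\mathbf K^*)}{M}\le c_{A,C}\,\overline r\,\ln\frac{2\overline r}{\underline r}\,\Big(1+\frac{\ln(1/\delta)}M\Big)\frac{\ln L}L .
\]
If $\cO$ has rank $N$, the same bound holds for $\frac1M\sum_{t=1}^M\EE|\hat x_t-\hat x_t^*|^2$, with another constant $c_{A,C}$.
\end{corollary}

\section{Discussions}

\subsection{The invertibility assumption}

The matrix $\cO$ is the observability matrix multiplied by $A$. It has rank $N$ exactly when $(C,A)$ is observable and $A$ is invertible. Our results use this only to pass from $\cO\hat x_t$ to $\hat x_t$. Section 2.4 of \cite{LiNi} asks whether the gains can be obtained for singular $A$. For unrestricted time-varying covariances they cannot. Nonuniqueness of the covariances is classical \cite{Odelson}; the point here is that it reaches the gains.

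\begin{theorem}\label{th:id}
Let $C\ne0$, let all $Q_t,R_t$ be positive definite, and fix $t\in[1,M]$. The law of the outputs determines $K_{t-1}^*$ if and only if $(C,A)$ is observable and $A$ is invertible.
\end{theorem}

\begin{proof}
Let $e_t=y_t-\hat y_t^*$, so that $K_{t-1}^*=\Cov(x_t,e_t)\Cov(e_t)^{-1}$. The matrix $\cO\Cov(x_t,e_t)$ is the covariance of $(y_{t+1},\dots,y_{t+N})$ with $e_t$. This proves sufficiency.

Conversely, let $\cO u=0$ with $u\ne0$. By the Cayley--Hamilton theorem, $O_tu=J_tCu$. Take a small $s>0$. If $Cu\ne0$, add $suu^\top$ to $Q_{t-1}$ and subtract $sCu(Cu)^\top$ from $R_t$. If $Cu=0$, choose $w$ with $Cw\ne0$ and add $s(uw^\top+wu^\top)$ to $Q_{t-1}$.

In both cases \eqref{cov} is unchanged, and so is $\Cov(x_t,y_i)$ for $i<t$. But $\Cov(x_t,y_t)$ changes by $su(Cu)^\top$ or by $su(Cw)^\top$, respectively. Hence the gain changes.
\end{proof}

\subsection{Related work and limitations}

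Corollary \ref{cor} replaces the $\epsilon^{-2}$ rate of \cite{LiNi} by $\epsilon^{-1}$ up to a logarithm, and removes the exponential dependence on the horizon. It concerns a different algorithm, which searches over covariances rather than gains.

The closest statements to Theorem \ref{th:land} are in \cite{SD,ZUR}. The consistency theorem of \cite{SD} is asymptotic, concerns a constant gain, and assumes a uniformly stable feasible set. Here stability follows from stationarity. The analysis in \cite{ZUR} takes place in the region $\Sigma\prec2S$, which is empty when $L<mT$. Ye et al.\ \cite{Ye} study online filtering with unknown system matrices and show that outputs alone do not then suffice for state estimation.

Several ingredients are borrowed. Log-determinant penalties are used to keep variance components away from zero in \cite{Chung}, and a regularizer is used to exclude bad stationary filters in \cite{Umenberger}. The Lyapunov argument in Lemma \ref{le:tail}(b) is the usual one for fading-memory filters, which go back at least to \cite{SorSacks}. The bisection in Lemma \ref{le:conc} is the partition used for hierarchical matrices \cite{Hackbusch}. Step 5 of Theorem \ref{th:land} is a discrete form of De Giorgi's slicing argument.

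The results assume Gaussian noise and known $(A,C)$. The absolute constants are large, and the iteration bounds are not optimized. For the plain version, Theorem \ref{th:filter} depends on the computed value of $\|\tilde\Sigma\|$; the caps provide an a priori bound. We do not claim that the factors $\ln L$ and $\ln\mu$ are necessary.

\section{Examples}

The first example shows that unpenalized maximum likelihood can need $mT$ trajectories. A similar phenomenon for Gaussian path diagrams is established in \cite{Drton}.

\begin{theorem}\label{th:mle}
Let $A=C=I_2$, $\Sigma^*\succ0$ and $L<2T$. Almost surely $\inf_\Theta\cL=-\infty$, and $\cW([1,T])\to\infty$ along every sequence with $\cL\to-\infty$.
\end{theorem}

\begin{proof}
Choose $\Gamma_*^\top u$ uniformly among the unit vectors orthogonal to the columns of $Z$. Then $u$ is orthogonal to all the data. By rotation invariance, $\Gamma_*^\top u$ is uniform on the sphere. Put $\lambda_t=\sum_{s\ge t}u_s$. Almost surely $\lambda_t$ and $\lambda_{t+1}$ are linearly independent for all $t<T$.

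Define $\Sigma_0$ by \eqref{cov}, with $W_t$ and $R_t$ the projectors onto $\lambda_t^\perp$ and $u_t^\perp$. A vector $u'$ lies in $\ker\Sigma_0$ exactly when $\lambda_t'=\alpha_t\lambda_t$ for some scalars $\alpha_t$ and each $u_t'$ is parallel to $u_t$. Since $u_t=\lambda_t-\lambda_{t+1}$, this forces $\alpha_t=\alpha_{t+1}$. So $\ker\Sigma_0$ is spanned by $u$, and the data lie in $\ran\Sigma_0$.

Add $sI$ to every $W_t,R_t$ and let $s\downarrow0$. Then $\tr(\Sigma^{-1}S)$ stays bounded while $\det\Sigma\to0$. Finally, $\cL\to-\infty$ always forces $\det\Sigma\to0$, and hence $\det(I+\Delta)\to\infty$.
\end{proof}

The second example shows that the rate of Theorem \ref{th:land} is optimal up to $\ln L$, among all estimators.

\begin{theorem}\label{th:lower}
For all $N,m$ there is a pair $(A,C)$ with the following property. For $T>N$, $L\ge N+m$ and every estimator $\Sigma\succ0$, there are noise covariances under which
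\[
\cW([1,T])\ge c\,Tm(N+m)/L
\]
with probability at least $1/7$.
\end{theorem}

\begin{proof}
Let $k=\max\{1,\lfloor N/m\rfloor\}$ and $p=km$, so that $(N+m)/3\le p\le L$. Consider block-diagonal matrices $\Sigma^*\succeq I/2$ with $\lfloor T/k\rfloor$ blocks of size $p$, completed by an identity block. All of them can be realized by one system. If $N<m$, use the $R_t$ alone. If $N\ge m$, let $A$ shift $k$ groups of $m$ coordinates and let $C$ read the first group. Then $O_t=(J_t,\dots,J_{t+k-1},0)$, and the $W_t$ with $t\equiv1\pmod k$ generate the blocks.

Take $\Sigma^*=I+\alpha E/\sqrt L$, where the blocks of $E$ are symmetric sign matrices of norm at most $c\sqrt p$. For a suitable $c$, at least $99\%$ of such sign matrices qualify. For a small absolute $\alpha$, the spectrum of $\Sigma^*$ lies in $[\frac12,\frac32]$. There are
\[
n=\lfloor T/k\rfloor\,p(p+1)/2\ge Tm(N+m)/12
\]
free signs and at least $1.98^n$ admissible patterns. A Hamming ball of radius $n/8$ has at most $1.46^n$ points. So we can select $n_*\ge1.35^n$ patterns at mutual distance more than $n/8$.

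The divergence between the laws of the data under two patterns is at most $c\alpha^2n\le\frac12\ln n_*$, for small $\alpha$. Birg\'e's lemma \cite[Corollary 2.18]{Massart} states that, for $n_*\ge2$ laws with divergences at most $\bar k$, every test succeeds with probability at most $\max\{2e/(2e+1),\bar k/\ln n_*\}$ under one of them. Thus every test errs with probability at least $1/7$ under some pattern.

The inverses of the selected matrices have squared Frobenius distances at least $c\alpha^2n/L$. Moreover,
\[
\cW([1,T])=\big\|(\Sigma^*)^{1/2}\big(\Sigma^{-1}-(\Sigma^*)^{-1}\big)(\Sigma^*)^{1/2}\big\|_F^2\ge\tfrac14\big\|\Sigma^{-1}-(\Sigma^*)^{-1}\big\|_F^2 .
\]
The result follows by applying the testing bound to the pattern whose inverse is nearest to $\Sigma^{-1}$.
\end{proof}

\section{Conclusion}

For a Kalman filter with arbitrary time-varying noise covariances, a small inflation reduces the number of trajectories needed by the likelihood method from linear to logarithmic in the horizon. Every stationary point then attains the minimax whiteness rate up to a logarithm, uniformly over long time intervals, and EM finds a point of this quality from any initialization. Whether a similar statement holds when the system matrices are also unknown remains open.

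\end{document}
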